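# Independence and Convexity for Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Negative constraints can be added to a linear program without making feasibility harder. We determine how far this extends to nonlinear arithmetic. Take any finite set of semialgebraic relations over the reals, defined with integer coefficients and including addition. We prove that either feasibility and infeasibility both reduce in polynomial time to feasibility for one fixed compact convex semialgebraic set, or feasibility is NP-hard once multiplication by one suitable real algebraic number is allowed. An alternative that holds can be computed from the relations. The first alternative covers all essentially convex languages, so none of these is NP-hard unless coNP $\subseteq \exists\mathbf R$. The main tool is a completeness theorem for constraint propagation, in which the refutations of a nonconvex system are the solutions of a convex system of polynomial size. The complexity of the convex problem itself remains open.

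## 1 Introduction

A solver inside a constraint programming language has to deal with more than linear inequalities. It meets disequations, conditional constraints and nonlinear terms. In CLP(**R**), for instance, a nonlinear constraint is suspended until enough equations are known to make it linear [Jaffar et al.]. The designer of such a language needs to know which constraints can be handled completely by propagation, and which ones force a search.

For linear arithmetic the first answer came from the independence of negative constraints [Lassez, McAloon]. A polyhedron that is covered by finitely many affine sets lies in one of them. As a result, a system with negative constraints is no harder to solve than a linear program, although its solution set need not be convex. This line of work led to a classification of all finite linear constraint languages that contain addition [Jonsson, Thapper].

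In the nonlinear setting the natural counterpart of linear programming is convex programming. In this paper we classify the finite semialgebraic languages containing addition relative to it. Each such language either reduces to constraints drawn from a single compact convex set, or is NP-hard after one relation $y=\alpha x$, with $\alpha$ real algebraic, has been added (Theorem 5). When the constant 1 is available, the dividing line depends only on how the relations meet straight lines.

The reduction rests on two facts. On the convex side of the line, infeasibility can always be detected by propagating linear equations (Theorem 2). The equations found in one round determine the inequalities available in the next, yet the whole process can be written as one convex system (Theorem 3).

## 2 Independence and Constraint Languages

A *relation* is a subset of $\mathbf R^k$ defined by a Boolean combination of polynomial inequalities with integer coefficients. Real algebraic coefficients give the same sets. A *language* $\Gamma$ is a finite set of relations. A *system* over $\Gamma$ is a nonempty conjunction of constraints $R(x_{i_1},\dots,x_{i_k})$ with $R\in\Gamma$, and CSP$(\Gamma)$ asks whether a given system has a real solution.

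Reductions are many-one and run in polynomial time. The class $\exists\mathbf R$ consists of the problems that reduce to the existential theory of the reals, and $\forall\mathbf R$ consists of their complements. Every CSP$(\Gamma)$ is in $\exists\mathbf R$.

Independence was extended from negative constraints to Horn clauses over linear constraints in [Jonsson, Bäckström] and [Koubarakis], and was studied abstractly in [Cohen et al.]. The geometry behind Horn clauses was identified in [Bodirsky et al. 1] under the name *essential convexity*. That paper shows that a semilinear extension of linear programming is in P if it is essentially convex and is NP-complete otherwise. For semialgebraic extensions it proves NP-hardness when essential convexity fails at rational points, and it asks whether an essentially convex language can be NP-hard. Languages definable from linear equations are treated in [Bodirsky et al. 2]. The P versus NP-complete dichotomy for all semilinear languages containing addition is proved in [Jonsson, Thapper]. We take from the last paper the idea of propagating affine hulls, the second of the two classes in Section 3, and the use of approximate constants in hardness proofs.

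For convex constraints, exact certificates of infeasibility come from facial reduction [Borwein, Wolkowicz]. They were turned into explicit dual systems for semidefinite programs in [Ramana], for general cones in [Liu, Pataki], and for second-order cones in [Hu]. We follow Ramana in using a positive semidefinite matrix to stand for an unknown subspace. Here the constraints are not convex, and the affine sets to which they are restricted need not be spanned by faces.

We use three standard facts of real algebraic geometry.

**(F1)** A set that is first-order definable from relations is a relation. A nonempty relation contains a point with algebraic coordinates. First-order sentences about relations are decidable [Basu et al.].

**(F2)** A relation meets any line in a finite union of points and intervals.

**(F3)** For each degree bound there is a polynomial $p$ with the following property. Every satisfiable quantifier-free formula of length $\ell$, with integer coefficients and with degrees within the bound, has a solution whose coordinates are at most $2^{2^{p(\ell)}}$ in absolute value [Basu, Roy].

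A *flat* is an affine subspace, possibly empty, with arbitrary real coefficients. We write aff, cl and ri for affine hull, closure and relative interior.

## 3 Independence and Nonlinear Arithmetic Constraints

For distinct points $p,q$ of a set $X\subseteq\mathbf R^k$, the corresponding *trace* of $X$ is
$$\{t\in\mathbf R : (1-t)p+tq\in X\}.$$
The set $X$ is *essentially convex* if every trace contains all but finitely many points of $[0,1]$. We call $X$ *eventually affine* if every trace has a bounded complement. A language is *tame* if all of its relations are essentially convex, or all of them are eventually affine.

Each of the two properties is preserved by finite intersections and by preimages under linear maps. Each therefore passes from a language to the solution sets of its systems. Flats have both properties, and so do the *negative constraints* $f(x)\ne0$, where $f$ is a polynomial.

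Every convex set is essentially convex. So is the conditional constraint
$$x^2+y^2=1\ \rightarrow\ xu+yv\ge0. \tag{$*$}$$
Indeed, a line either meets the cylinder $x^2+y^2=1$ at most twice or has $x$ and $y$ constant along it. The constraint $x^2+y^2\ge1$ is eventually affine but not essentially convex.

**Lemma 1** *Suppose that every trace of $X$ is infinite. Then a polynomial that vanishes on $X$ vanishes on $\operatorname{aff}X$.*

*Proof.* Let $Z$ be the common zero set of all polynomials that vanish on $X$, and let $f$ be one of them. For $p,q\in X$, the polynomial $t\mapsto f((1-t)p+tq)$ has infinitely many roots, so it is zero.

Fix $t$ and $p\in X$. As a polynomial in $q$, the expression vanishes on $X$ and hence on $Z$. Now fix $t$ and $q\in Z$ and argue in the same way for $p$. It follows that $Z$ contains the line through any two of its points. Thus $Z$ is a flat containing $X$. ∎

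**Theorem 1 (Independence of Polynomial Negative Constraints)** *Let $S$ be a system over a tame language and let $f_1,\dots,f_r$ be polynomials, $r\ge1$. Then $S,\ f_1\ne0,\dots,f_r\ne0$ is feasible if and only if $S,\ f_i\ne0$ is feasible for each $i$.*

*Proof.* Let $X$ be the solution set of $S$. If no $f_i$ vanishes on all of $X$, then their product is a nonzero polynomial on the flat $\operatorname{aff}X$. By Lemma 1 the product is nonzero at some point of $X$. The converse is immediate. ∎

Independence alone does not prevent hardness. If the constraint $x<0\vee x>1$ is added to weak linear inequalities, every solution set is a relatively open subset of a polyhedron, and so independence holds. Yet feasibility is NP-hard [Bodirsky et al. 1]. Tame relations have a stronger property, which tells us where in the affine hull their points lie.

**Lemma 2** *Let $R$ be a relation and let $A$ be a nonempty flat with $A=\operatorname{aff}(R\cap A)$.*

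*(a) If $R$ is essentially convex, then $K=\operatorname{cl}(R\cap A)$ is convex. Moreover, there is a polynomial $g$, not identically zero on $A$, such that every $x\in K$ with $g(x)\ne0$ lies in $R$.*

*(b) If $R$ is eventually affine, then there is a polynomial $h$, not identically zero on the direction space $V$ of $A$, with the following property. If $x\in A$, $v\in V$ and $h(v)\ne0$, then $x+tv\in R$ for all large $t$.*

*Proof.* Choose coordinates on $A$ and restrict to $A$ the polynomials that define $R$. Let $f_1,\dots,f_s$ be the restrictions that are not identically zero, and let $g$ be their product. On $A$, membership in $R$ is determined by the signs of the $f_i$. It is therefore locally constant wherever $g\ne0$.

(a) The segment between two points of $R\cap A$ lies in $K$. Taking limits shows that $K$ is convex. If $x\in K$ and $g(x)\ne0$, then membership is constant near $x$ and there are points of $R\cap A$ arbitrarily near $x$. So $x\in R$.

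(b) Let $h$ be the product of the leading forms of the $f_i$, and let $h(v)\ne0$. For large $t$, the sign of $f_i(x+tv)$ is the sign of its leading form at $v$, whatever $x$ is. So it suffices to prove the claim for one $x$.

By Lemma 1 there is an $x\in R\cap A$ with $g(x)\ne0$. If $v=0$ we are done. Otherwise $x+\varepsilon v\in R$ for some $\varepsilon>0$, and the trace through $x$ and $x+\varepsilon v$ has a bounded complement. ∎

## 4 Constraint Propagation

Write a system $S$ in $n$ variables as
$$\pi_1x\in R_1,\ \dots,\ \pi_mx\in R_m,$$
where the linear map $\pi_j:\mathbf R^n\to\mathbf R^{k_j}$ lists the arguments of the $j$th constraint.

Each constraint keeps a space $L_j$ of affine functions on $\mathbf R^{k_j}$ that are known to vanish. We write $A_j$ for their common zero set. Start with $L_j^0=\{0\}$, and define
$$D^r=\Big\{\sum_{i=1}^m y_i\circ\pi_i\ :\ y_i \text{ is affine and } y_i\ge0\text{ on }R_i\cap A_i^r\Big\},$$
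$$L_j^{r+1}=\{y\ :\ y\circ\pi_j\in D^r\text{ and }-y\circ\pi_j\in D^r\}.$$
In words, each constraint contributes the linear inequalities that it implies under its known equations. These are added together, and a pair of opposite inequalities gives a new equation.

The set $D^r$ is a convex cone, so $L_j^{r+1}$ is a linear space. It contains $L_j^r$, because the members of $L_j^r$ vanish on $A_j^r$. Once a round changes none of the spaces, no later round does. Hence the process is stable after
$$T=\sum_j(k_j+1)$$
rounds. Let $L_j$, $A_j$ and $D$ denote the values at round $T$, and put $A=\bigcap_j\pi_j^{-1}(A_j)$.

For an example, take $(*)$ together with
$$x^2+y^2\le1,\qquad 3x+4y\ge5,\qquad 3u+4v\le0,\qquad 9u^2\ne16v^2 .$$
The first round finds $3x+4y=5$. This line meets the disc in one point, so the second round finds $x=3/5$ and $y=4/5$. Now $(*)$ contributes $3u+4v\ge0$, and the third round finds $3u+4v=0$. The negative constraint has no solution on that line, so it contributes the function $-1$.

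**Theorem 2 (Completeness of Propagation)** *Let $S$ be a system over a tame language, with solution set $X$.*

*(1) $X$ is empty if and only if $-1\in D$.*

*(2) If $X$ is not empty, a polynomial vanishes on $X$ if and only if it vanishes on $A$.*

*(3) If $X$ is not empty and the relations are essentially convex, then $\operatorname{cl}X=\bigcap_j\pi_j^{-1}\big(\operatorname{cl}(R_j\cap A_j)\big)$.*

*Proof.* By induction on $r$, every $x\in X$ has $\pi_jx\in A_j^r$ for all $j$, and every member of $D^r$ is nonnegative on $X$. Thus $X\subseteq A$, and $-1\in D$ implies that $X$ is empty.

From now on assume $-1\notin D$. We show that $A$ is nonempty and that $\operatorname{aff}X=A$. This gives (1), and with Lemma 1 it gives (2). We first establish two properties of the stable state.

*First, $R_j\cap A_j$ is nonempty and its affine hull is $A_j$.* If it were empty, we could take $y_j=-1$ and all other $y_i=0$, which would put $-1$ in $D$. If an affine function $y$ vanishes on $R_j\cap A_j$, then $\pm y\circ\pi_j\in D$. By stability $y\in L_j$, so $y$ vanishes on $A_j$.

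*Second, $A$ is nonempty and $\pi_j(A)=A_j$.* The functions $y\circ\pi_i$ with $y\in L_i$ define $A$, and their linear span lies in $D$. If $A$ were empty, this span would contain $-1$. So $A$ is nonempty, and the span consists of all affine functions that vanish on $A$. If $y$ vanishes on $\pi_j(A)$, it follows that $\pm y\circ\pi_j\in D$, so $y$ vanishes on $A_j$. Hence the flat $\pi_j(A)\subseteq A_j$ is all of $A_j$.

By the first property, Lemma 2 applies to each pair $R_j,A_j$.

*The eventually affine case.* Let $h_j$ be given by Lemma 2(b). The direction space of $A$ maps onto that of each $A_j$. So it contains a vector $v$ with $h_j(\pi_jv)\ne0$ for all $j$. For every $x\in A$ we then have $x+tv\in X$ for all large $t$, and so $x\in\operatorname{aff}X$.

*The essentially convex case.* Let $K_j=\operatorname{cl}(R_j\cap A_j)$ and
$$O=\{x : \pi_jx\in\operatorname{ri}K_j\text{ for all }j\}.$$
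Since $\operatorname{aff}K_j=A_j$, the set $O$ is an open subset of $A$.

Suppose that $O$ is empty. Then the subspace $\{(\pi_1x,\dots,\pi_mx):x\in\mathbf R^n\}$ misses the nonempty relatively open convex set $C=\prod_j\operatorname{ri}K_j$. In this situation some affine function vanishes on the subspace and is strictly positive on $C$ [Rockafellar, Theorem 11.2]. Write it as $\sum_jy_j(c_j)$.

Each $y_j$ is bounded below on $\operatorname{ri}K_j$, and therefore on $K_j$. Let $\mu_j$ be its infimum, so that $\sum_j\mu_j\ge0$. The functions $y_j'=y_j-\mu_j$ are nonnegative on $R_j\cap A_j$, and
$$\sum_jy_j'\circ\pi_j=-\sum_j\mu_j .$$
Since $-1\notin D$, the right side is zero. Hence both $y_j'\circ\pi_j$ and its negative $\sum_{i\ne j}y_i'\circ\pi_i$ lie in $D$. So each $y'_j$ belongs to $L_j$ and vanishes on $K_j$. But then $\sum_jy_j(c_j)=0$ on $C$, a contradiction.

Thus $O$ is nonempty. Let $g_j$ be given by Lemma 2(a). Because $\pi_j(A)=A_j$, the polynomial $\prod_jg_j\circ\pi_j$ is not identically zero on $A$. The points of $O$ where it is nonzero are dense in $O$, and they belong to $X$. Hence $\operatorname{aff}X=A$ and $O\subseteq\operatorname{cl}X$.

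Finally, let $P=\bigcap_j\pi_j^{-1}(K_j)$. This is a closed set containing $X$. A segment from a point of $O$ to a point of $P$ lies in $O$, except possibly for its last point. So $P\subseteq\operatorname{cl}O\subseteq\operatorname{cl}X$, which proves (3). ∎

The flat $A$ and the convex set in (3) play the parts of the equality and inequality modules in [Lassez, McAloon]. Both depend only on the solution set.

## 5 Convex Representation

Propagation cannot simply be run with an oracle for convex feasibility. The coefficients of the flats may be algebraic numbers that are too long to write down, and they determine the convex sets of the next round. We therefore treat the flats as unknowns.

Identify an affine function $y$ on $\mathbf R^k$ with its coefficient vector in $\mathbf R^{k+1}$. For a square matrix $Y$ of order $k+1$, let $Z(Y)\subseteq\mathbf R^k$ be the common zero set of its rows. Define the *polar* of a relation $R\subseteq\mathbf R^k$ to be
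$$R^\circ=\{(Y,y)\ :\ Y\text{ is symmetric positive semidefinite and }y\ge0\text{ on }R\cap Z(Y)\}.$$
By (F1) this is a relation.

The polar is convex, whatever $R$ may be. If $Y,Y'$ are positive semidefinite and $0<\theta<1$, then the kernel of $\theta Y+(1-\theta)Y'$ is the intersection of their kernels. Hence
$$Z(\theta Y+(1-\theta)Y')=Z(Y)\cap Z(Y').$$
If $(Y,y)$ and $(Y',y')$ lie in $R^\circ$, then $y$ and $y'$ are both nonnegative on the part of $R$ in this flat. So is $\theta y+(1-\theta)y'$.

Let $\Gamma^\circ$ consist of the polars of the relations in $\Gamma$, together with $x+y=z$ and $x=1$. All relations of $\Gamma^\circ$ are convex.

**Theorem 3 (Convex Duality)** *Let $\Gamma$ be tame. From a system $S$ over $\Gamma$ one can compute in polynomial time a system $S^\circ$ over $\Gamma^\circ$ such that exactly one of $S$ and $S^\circ$ is feasible.*

*Proof.* The system $S^\circ$ has a matrix $Y_j^r$ of unknowns, of order $k_j+1$, for each $j\le m$ and $0\le r\le T$.

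Let $\phi$ be an affine function on $\mathbf R^n$ whose coefficients may involve unknowns. A *derivation of $\phi$ at level $r$* consists of fresh vectors of unknowns $y_1,\dots,y_m$ and the constraints
$$(Y_i^r,y_i)\in R_i^\circ\quad(i=1,\dots,m),\qquad \sum_iy_i\circ\pi_i=\phi .$$
The last identity stands for $n+1$ linear equations between coefficients.

The constraints of $S^\circ$ are the following.

1. $Y_j^0=0$ for all $j$.
2. For each $1\le r\le T$, each $j$ and each row $y$ of $Y_j^r$, derivations of $y\circ\pi_j$ and of $-y\circ\pi_j$ at level $r-1$.
3. A derivation of $-1$ at level $T$.

There are $2T^2+1$ derivations. The linear equations have coefficients $0$ and $\pm1$, so auxiliary variables express them by $x+y=z$ and $x=1$. The construction takes polynomial time.

Suppose that $S^\circ$ has a solution and that $x$ solves $S$. We have $\pi_jx\in Z(Y_j^0)$ for all $j$. If $\pi_jx\in Z(Y_j^r)$ for all $j$, then every function derived at level $r$ is nonnegative at $x$. For $r<T$, item 2 then gives $\pi_jx\in Z(Y_j^{r+1})$. At level $T$ we obtain $-1\ge0$, which is absurd.

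Conversely, suppose that $S$ is infeasible. Let $Y_j^r$ be the matrix of the orthogonal projection onto $L_j^r$. It is positive semidefinite, its rows span $L_j^r$, and $Z(Y_j^r)=A_j^r$. The functions that have a derivation at level $r$ are then exactly the members of $D^r$. Item 2 can be satisfied by the definition of $L_j^r$, and item 3 by Theorem 2. ∎

Polars need not be closed, so they might still hide negative constraints. The next lemma removes these as well.

**Lemma 3** *For every language $\Delta$ of convex relations there is a compact convex relation $K$ such that CSP$(\Delta)$ reduces to CSP$(\{K\})$.*

*Proof.* Write $C\in\Delta$ as a finite union of sets $\{f_i=0,\ h_{i1}>0,\dots,h_{ir}>0\}$. Let $G$ consist of the origin and of all points $(s,sx)$ such that
$$0<s\le\frac1{1+|x|^2}\quad\text{and, for some }i,\quad f_i(x)=0,\ h_{i1}(x)\ge s,\dots,h_{ir}(x)\ge s .$$
These points satisfy $|sx|\le\sqrt s\le1$. A convergent sequence in $G$ with $s\to0$ therefore tends to the origin. If instead $s$ has a positive limit, then $x$ converges, and we may pass to a subsequence with $i$ fixed. In both cases the limit is in $G$. So $G$ is compact.

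Let $\hat C$ be the convex hull of $G$. It is compact, and it is a relation by Carathéodory's theorem and (F1). It has two properties.

- If $x\in C$, then $(s,sx)\in\hat C$ for all small $s>0$.
- If $(s,u)\in\hat C$ and $s>0$, then $u/s$ is a convex combination of points of $C$, and so lies in $C$.

Thus a system $\pi_jx\in C_j$ is feasible if and only if the system $(s,\pi_ju)\in\hat C_j$ has a solution with $s>0$. Add a variable $t$ with $st=1$ and apply (F3). If there is a solution with $s>0$, there is one with $2^{-2^N}\le s\le1$, where $N$ is a fixed polynomial in the size of the system.

This range for $s$ is expressed by $s_0=1/2$ and the constraints
$$(s_i,s_{i+1})\in\{(a,b)\in[0,1]^2 : a^2\le b\}\qquad(0\le i<N),$$
where $s_N$ is the variable $s$. All relations now in use are nonempty, compact and convex. Let $K$ be their Cartesian product. A constraint on one factor becomes a constraint on $K$ by putting fresh variables in the other positions. ∎

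**Theorem 4 (Convex Representation)** *For every tame language $\Gamma$ there is a compact convex relation $K$ such that CSP$(\Gamma)$ and its complement both reduce to CSP$(\{K\})$. In particular CSP$(\Gamma)\in\exists\mathbf R\cap\forall\mathbf R$, and CSP$(\Gamma)$ is not NP-hard unless coNP $\subseteq\exists\mathbf R$.*

*Proof.* By Theorem 3 the complement of CSP$(\Gamma)$ reduces to CSP$(\Gamma^\circ)$. The language $\Gamma^\circ$ is convex and therefore tame, so the theorem applies to it too. Hence $S$ is feasible if and only if $S^{\circ\circ}$ is feasible. Apply Lemma 3 to $\Gamma^\circ\cup\Gamma^{\circ\circ}$. The remaining assertions hold because CSP$(\{K\})\in\exists\mathbf R$. ∎

So the question of [Bodirsky et al. 1] is a question about convex sets alone. An NP-hard essentially convex language exists if and only if an NP-hard compact convex relation does.

## 6 Computational Complexity

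We now consider an arbitrary language $\Gamma$. For a real algebraic number $\alpha$, let $\Gamma_\alpha$ be $\Gamma$ together with the relations $x+y=z$ and $y=\alpha x$.

**Theorem 5 (Dichotomy Theorem)** *For every language $\Gamma$ at least one of the following holds, and an algorithm that is given the defining formulas can name one that does.*

*(1) For every real algebraic $\alpha$ there is a compact convex relation $K$ such that CSP$(\Gamma_\alpha)$ and its complement both reduce to CSP$(\{K\})$.*

*(2) For some real algebraic $\alpha$, CSP$(\Gamma_\alpha)$ is NP-hard.*

*The two exclude each other unless coNP $\subseteq\exists\mathbf R$. If $\Gamma$ contains the relation $x=1$, then (1) holds when $\Gamma$ is tame and (2) holds when it is not.*

Call a set *definable* if it is a projection of the solution set of a system built from $\Gamma$ and homogeneous linear equations with real algebraic coefficients. Finitely many such coefficients lie in one field $\mathbf Q(\alpha)$, and homogeneous equations over that field can be expressed by $x+y=z$ and $y=\alpha x$. So to prove (2) it is enough to give a hardness reduction that uses finitely many definable sets.

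We reduce from the NP-complete problem One-in-Three [Schaefer]. It asks for a truth assignment that makes exactly one variable true in each of a given list of triples.

**Lemma 4** *Alternative (2) holds if the following subsets of $\mathbf R$ are definable:*

*(i) for each $\delta>0$, a set $W_\delta$ with $1\in W_\delta\subseteq[1-\delta,1+\delta]$;*

*(ii) a set $U$ that contains $0$ and $1$ and misses an open interval between them;*

*(iii) a set $V$ that has at least two points and misses a half-line.*

*In particular, (2) holds if $\{1\}$ is definable and $\Gamma$ is not tame.*

*Proof.* By (F1), algebraic points are dense in every definable set. Let $X\subseteq\mathbf R$ be definable and let $\varphi(t)=ct+d$ have algebraic coefficients. The set $cX+dW_\delta$ is definable, contains $\varphi(X)$, and lies within distance $|d|\delta$ of $\varphi(X)$. Call it a *copy* of $\varphi(X)$. Copies can be made as accurate as we wish.

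Choose two algebraic points of $V$, and consider the two affine maps that send them onto $\{0,1\}$. These maps have opposite orientations, so copies of the two images of $V$ have a bounded intersection. Intersecting also with $U$ gives a bounded definable set $U'$ with property (ii). Let $(g,h)\subseteq(0,1)$ be a maximal open interval missed by $U'$.

For small $\varepsilon>0$, choose algebraic points $p,q\in U'$ with
$$g-\varepsilon<p\le g,\qquad h\le q<h+\varepsilon .$$
Choose algebraic points $a\le0$ and $b\ge1$ of $U'$ within $\varepsilon$ of its infimum and supremum. The affine map $\varphi$ with $\varphi(a)=p$ and $\varphi(b)=q$ has slope at most $1+2\varepsilon$. So $\varphi(U')\subseteq[p-2\varepsilon,q+2\varepsilon]$.

The intersection of $U'$ with an accurate copy of $\varphi(U')$ contains $p$ and $q$ and lies within $3\varepsilon$ of $\{p,q\}$. Take an accurate copy of its image under the affine map $p\mapsto0$, $q\mapsto1$. Since $q-p\ge h-g$, a small enough $\varepsilon$ gives a definable set $B$ that contains $\{0,1\}$ and lies within $1/10$ of it.

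Given an instance of One-in-Three, require each variable to lie in $B$, and require $x+y+z\in W_{1/10}$ for each triple. A satisfying truth assignment is a solution. Conversely, round a solution to $0$ and $1$. Each triple then has an integer sum within $4/10$ of $1$, so that sum is $1$.

For the last assertion take $W_\delta=\{1\}$. Some relation is not essentially convex and some relation is not eventually affine. By (F2) they have traces as in (ii) and (iii). By (F1) these traces can be taken through algebraic points, and then they are definable. ∎

*Proof of Theorem 5.* Adding flats preserves tameness. So the last sentence of the theorem follows from Theorem 4 and Lemma 4. If (1) and (2) both hold, then the complement of an NP-hard problem is in $\exists\mathbf R$, so coNP $\subseteq\exists\mathbf R$. It remains to show that one of them holds in general.

Say that $\Gamma'=\{R':R\in\Gamma\}$ is a *substitute* for $\Gamma$ if replacing each $R$ by $R'$ never changes the feasibility of a system built from $\Gamma$ and homogeneous linear equations. If $\Gamma$ has a tame substitute, then (1) holds by Theorem 4.

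For $R\in\Gamma$ and $x\in R$, the *scaling set* of $x$ is $\{\lambda:\lambda x\in R\}$. It contains $1$, and it is definable when $x$ is algebraic. We consider seven positions $\gamma$ on the line: the point $0$, and the one-sided positions $0^+,0^-,+\infty,-\infty,1^+,1^-$. A statement holds *at* a one-sided position if it holds for all $\lambda$ close enough to it on the indicated side, the endpoint being excluded.

We say that $\gamma$ *preserves* $\Gamma$ if every scaling set contains the numbers $\lambda$ at $\gamma$. If it does not, then by (F1) and (F2) some definable scaling set misses the numbers at $\gamma$.

*Case 1: $0$ preserves $\Gamma$.* Every nonempty relation contains the origin. Replacing each nonempty relation by the whole space gives a tame substitute.

*Case 2: $0$ does not preserve $\Gamma$, but some $\gamma\in\{0^+,0^-,+\infty,-\infty\}$ does.* Put
$$R'=\{x:\lambda x\in R\text{ for }\lambda\text{ at }\gamma\}.$$
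Then $R\subseteq R'$, and a solution over $\Gamma'$ becomes a solution over $\Gamma$ when multiplied by a suitable $\lambda$. So $\Gamma'$ is a substitute. If it is tame, (1) holds.

Otherwise Lemma 4 gives (2) for $\Gamma'$ with the relation $x=1$ added. We remove that relation as follows. Each $R'$ is invariant under positive scalars, and some nonempty $R'$ misses the origin. The scaling set $E$ of an algebraic point of this $R'$ is $(0,\infty)$ or $\mathbf R\setminus\{0\}$. If some relation of $\Gamma'$ is not symmetric about the origin, intersect $E$ with a definable scaling set that misses $-1$, obtaining $E=(0,\infty)$.

In either event $E$ is definable from $\Gamma'$, it contains $1$, and division by any of its elements preserves all relations of $\Gamma'$. Identify all variables that are required to equal $1$ with one variable $e$, and require only $e\in E$. Dividing a solution by $e$ shows that feasibility is unchanged. So (2) holds for $\Gamma'$, and hence for $\Gamma$.

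*Case 3: none of $0,0^+,0^-,+\infty,-\infty$ preserves $\Gamma$.* An intersection of five scaling sets gives a definable set $W\ni1$ that is bounded and is bounded away from $0$. Choose algebraic $a,b\in W$ with $|a|$ close to $\inf|W|$ and $|b|$ close to $\sup|W|$. Then
$$W'=a^{-1}W\cap b^{-1}W$$
is definable, contains $1$, and lies in $\{\lambda:9/10\le|\lambda|\le11/10\}$.

Suppose that $W'$ contains a negative number, and so an algebraic one, $-c$. Given an instance of One-in-Three, require all its variables and one further variable $e$ to lie in $W'$. For each triple require
$$x+y+z=(2-c)e .$$
A satisfying assignment gives a solution, with $e=1$, true $=-c$ and false $=1$.

Conversely, in any solution call a variable true if its sign differs from that of $e$. Multiply each equation by the sign of $e$, so that its right side lies between $0.81$ and $1.21$. The left side is at least $2.7$ if no variable of the triple is true, and it is negative if two or three are true. So exactly one is true, and (2) holds.

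We may therefore assume $W'\subseteq[9/10,11/10]$. Repeating the construction with $W'$ in place of $W$, and with $a,b$ ever closer to its extremes, gives all the sets $W_\delta$ of Lemma 4. Two subcases remain.

*Case 3a: neither $1^+$ nor $1^-$ preserves $\Gamma$.* The intersection of two scaling sets with a small $W_\delta$ is $\{1\}$. If $\Gamma$ is tame then (1) holds. Otherwise Lemma 4 gives (2).

*Case 3b: $1^+$ or $1^-$ preserves $\Gamma$.* Put
$$R'=\{x:\lambda x\in R\text{ for all }\lambda\ne1\text{ close enough to }1\}.$$
A solution over $\Gamma'$ can be scaled to a solution over $\Gamma$. If $x$ is a solution over $\Gamma$, then so is $\lambda x$ for all $\lambda$ in some open interval with endpoint $1$. Each such $\lambda x$ is a solution over $\Gamma'$. So $\Gamma'$ is a substitute, and (1) holds if every $R'$ is essentially convex.

Otherwise there are $p,q\in R'$ and an open piece $J$ of the segment between them that misses $R'$. Let $L$ be the linear span of $p$ and $q$. As in Lemma 2, there is a nonzero polynomial $g$ on $L$ such that membership in $R$ is locally constant on $L$ wherever $g\ne0$.

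Choose a nonzero $z\in J$ such that $g$ does not vanish on the whole line $\mathbf Rz$. If $\dim L=1$, any nonzero $z\in J$ will do. If $\dim L=2$, the points of $J$ span infinitely many lines, and $g$ vanishes on only finitely many of them.

Since $z\notin R'$, there are numbers $\lambda\ne1$ arbitrarily close to $1$ with $\lambda z\notin R$. Choose one for which $g(\lambda z)\ne0$ and $\lambda p,\lambda q\in R$. Then a whole neighbourhood of $\lambda z$ in $L$ misses $R$. So there are $p',q'\in R$, $\tau\in(0,1)$ and $\varepsilon>0$ such that
$$sp'+tq'\notin R\quad\text{whenever}\quad|s-(1-\tau)|<\varepsilon\ \text{ and }\ |t-\tau|<\varepsilon .$$
By (F1) we may take $p'$ and $q'$ algebraic. For $\delta<\varepsilon/2$, the definable set
$$U=\{t:(w-t)p'+tq'\in R\text{ for some }w\in W_\delta\}$$
contains $0$ and $1$ and misses a neighbourhood of $\tau$.

The bounded set $V=W_\delta$ has more than one point. This is because a solution witnessing $1\in W_\delta$ can be multiplied by numbers at $1^+$ or at $1^-$. Lemma 4 now gives (2).

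Every test in this case analysis is a first-order sentence, and the algebraic points needed to form $W'$ can be found by search. By (F1) the analysis is effective. ∎

For extensions of linear programming the criterion is simply essential convexity, because $x\le y$ is not eventually affine. The number $\alpha$ cannot be dropped from this criterion. The plane with the segment $\{(t,\sqrt2\,t):1\le t\le2\}$ removed is not essentially convex. However, it contains every rational point, so adding it to a rational linear program never affects feasibility. We do not know whether some other criterion gives a dichotomy without $\alpha$.

Alternative (1) is a reduction, not a polynomial time algorithm. The exact complexity of convex semialgebraic feasibility is open. Nor do we claim that $K$ can be described by a semidefinite program, since some convex semialgebraic sets cannot [Scheiderer]. What Theorem 5 shows is that a polynomial time algorithm for each compact convex relation would give one for every language in alternative (1), with all of its negative and conditional constraints.

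## Bibliography

[Basu et al.]
S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, second edition, Springer 2006

[Basu, Roy]
S. Basu and M.-F. Roy, Bounding the Radii of Balls Meeting Every Connected Component of Semi-algebraic Sets, *Journal of Symbolic Computation* 45 (2010)

[Bodirsky et al. 1]
M. Bodirsky, P. Jonsson and T. von Oertzen, Essential Convexity and Complexity of Semi-Algebraic Constraints, *Logical Methods in Computer Science* 8(4) (2012), arXiv:1210.0420

[Bodirsky et al. 2]
M. Bodirsky, P. Jonsson and T. von Oertzen, Horn versus Full First-Order: Complexity Dichotomies in Algebraic Constraint Satisfaction, *Journal of Logic and Computation* 22 (2012) 643-660

[Borwein, Wolkowicz]
J. Borwein and H. Wolkowicz, Regularizing the Abstract Convex Program, *Journal of Mathematical Analysis and Applications* 83 (1981)

[Cohen et al.]
D. Cohen, P. Jeavons, P. Jonsson and M. Koubarakis, Building Tractable Disjunctive Constraints, *Journal of the ACM* 47 (2000)

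[Hu]
H. Hu, An Exact Dual for Second-Order Cone Programming Using Only Lorentz-Cone Constraints, arXiv:2609.06757 (2026)

[Jaffar et al.]
J. Jaffar, S. Michaylov, P. Stuckey and R. Yap, The CLP(**R**) Language and System, *ACM Transactions on Programming Languages and Systems* 14 (1992)

[Jonsson, Bäckström]
P. Jonsson and C. Bäckström, A Unifying Approach to Temporal Constraint Reasoning, *Artificial Intelligence* 102 (1998)

[Jonsson, Thapper]
P. Jonsson and J. Thapper, Constraint Satisfaction and Semilinear Expansions of Addition over the Rationals and the Reals, *Journal of Computer and System Sciences* 82 (2016), arXiv:1506.00479

[Koubarakis]
M. Koubarakis, Tractable Disjunctions of Linear Constraints: Basic Results and Applications to Temporal Reasoning, *Theoretical Computer Science* 266 (2001)

[Lassez, McAloon]
J.-L. Lassez and K. McAloon, Independence of Negative Constraints, *Proceedings of TAPSOFT 1989*, Springer

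[Liu, Pataki]
M. Liu and G. Pataki, Exact Duals and Short Certificates of Infeasibility and Weak Infeasibility in Conic Linear Programming, *Mathematical Programming* 167 (2018)

[Ramana]
M. Ramana, An Exact Duality Theory for Semidefinite Programming and its Complexity Implications, *Mathematical Programming* 77 (1997)

[Rockafellar]
R. T. Rockafellar, *Convex Analysis*, Princeton University Press 1970

[Schaefer]
T. Schaefer, The Complexity of Satisfiability Problems, *STOC* 1978

[Scheiderer]
C. Scheiderer, Spectrahedral Shadows, *SIAM Journal on Applied Algebra and Geometry* 2 (2018)
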